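# THE OSCILLATION MODULUS OF MULTIVARIATE EMPIRICAL PROCESSES: ARBITRARY DISTRIBUTIONS AND AN INTEGRAL TEST

Claude

*Autonomous unpublished manuscript*

> Stute's law of the logarithm for the oscillation modulus of the multivariate empirical process is improved in two directions. We find the exact almost sure norming for every distribution without atoms, under only one of his three growth conditions. For measurable densities bounded away from zero and infinity on the unit cube, we obtain the exact order of the tail, an integral test for upper classes and a second order law of the iterated logarithm.

*Key words and phrases.* Empirical process, oscillation modulus, singular distribution, integral test.

## 0. Introduction

Stute (1984, Theorem 2.1) determined the almost sure size of the oscillation modulus $\omega_n$ of the $d$-variate empirical process. Suppose that the observations have uniform marginals and a continuous positive density $f$ on the unit cube, and that the volumes $a_n^d$ satisfy conditions (i)–(iii) of Section 2. Then

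$$\omega_n(a_n,\dots,a_n)\big/\sqrt{2a_n^d\ln a_n^{-d}}\to\sqrt{\sup f}\quad\text{a.s.}\tag{0.1}$$

We prove two stronger statements. The first is an exact law for *every* distribution without atoms, with norming constants given by an explicit equation. It shows that (0.1) holds for all bounded measurable densities, with the essential supremum, and that the ratio in (0.1) is unbounded in every other case. The second, under hypotheses weaker than Stute's, decides for every nondecreasing sequence whether $\sqrt n\,\omega_n$ exceeds it infinitely often. We also find the exact size of the fluctuations of $\omega_n$ on both sides of its center.

Other bandwidth regimes were treated by Mason, Shorack and Wellner (1983) for $d=1$, and by Einmahl and Ruymgaart (1987) for rectangles restricted by volume. Alexander (1987) studied classes of sets restricted by variance. Functional and kernel versions of (0.1) are due to Deheuvels and Mason (1992), Giné and Guillou (2002) and Mason (2004); their exact constants require a continuous density. For bounded densities, Giné and Guillou (2002) and Einmahl and Mason (2005) give upper bounds of the right order. For general distributions the closest work we know is that of Kim, Shin, Rinaldo and Wasserman (2019), whose upper and lower bounds for kernel estimators differ by a logarithmic factor. Blanchard and Voráček (2024) determine expected maxima of independent binomial deviations up to constant factors.

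Beyond first order, Berthet (1997) obtained clustering rates for univariate increments. Rio (1994) and Chan (2009) proved distributional results for kernel estimators and Poisson scans. The Gaussian models for our second order results are Pickands (1969a), Qualls and Watanabe (1971), Révész (1982) and Ortega and Wschebor (1984). We know of no earlier integral test for $\omega_n$ covering all bandwidths that satisfy (i)–(iii). Our use of concentration on small cells follows Giné and Guillou, and the fine grid with a double sum goes back to Pickands (1969b).

Section 1 contains finite sample bounds, Section 2 the limit theorems and Section 3 applications. Proofs are in Section 4.

Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$ on $\mathbb R^d$, and put

$$S_n(A)=\sum_{j\le n}\big(1_A(\xi_j)-\mu(A)\big).$$

Rectangles have the form $\prod(x_i,y_i]$. For $\mathbf a=(a_1,\dots,a_d)$ with positive entries, let $\mathscr I(\mathbf a)$ consist of those with $y_i-x_i\le a_i$ for all $i$. We work with

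$$D_n(\mathbf a)=\sqrt n\,\omega_n(\mathbf a)=\sup_{I\in\mathscr I(\mathbf a)}|S_n(I)|.$$

Write $|\mathbf a|=a_1\cdots a_d$ and $L=\ln(1/|\mathbf a|)$, and call $J_{\mathbf z}=\prod(z_i,z_i+a_i]$ a *window*. Iterated logarithms are denoted by $\ln_2,\ln_3$. All suprema over rectangles reduce to countable ones, by approximating corners from above. When we choose a rectangle with some property, we take the first one in such a countable family.

## 1. Local deviations

The bounds involve the Poisson rate function

$$\psi(x,m)=(m+x)\ln(1+x/m)-x=x^2\int_0^1\frac{1-s}{m+sx}\,ds.\tag{1.1}$$

Partition $\mathbb R^d$ into the *cells* $Q=\prod[k_ia_i,(k_i+1)a_i)$, $k_i\in\mathbb Z$, and set

$$q_Q=\sup_{\mathbf z\in Q}\mu(J_{\mathbf z}),\qquad p=\max_Q q_Q,\qquad Z_{n,\mathbf a}(x)=\sum_{Q:\,q_Q>0}e^{-\psi(x,nq_Q)}.\tag{1.2}$$

THEOREM 1.1. *For each $\theta>1$ there is $C=C(\theta,d)$ such that, for all $\mu$, $\mathbf a$, $n$ and $x\ge C$,*

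$$\mathbb P\big(\max_{k\le n}D_k(\mathbf a)>\theta x\big)\le C\,Z_{n,\mathbf a}(x).\tag{1.3}$$

*If also $p\le1/C$ and $x\le n/C$, then*

$$\mathbb P\big(\sup_{\mathbf z}S_n(J_{\mathbf z})\le x/\theta\big)\le\exp[-Z_{n,\mathbf a}(x)/C].\tag{1.4}$$

The factor $\theta$ plays the role of the factor $1-\delta$ in the exponent of Stute's Theorem 1.5. It can be removed under the following assumption, which involves no continuity.

(F) $\mu$ has a density $f$ on $[0,1]^d$ with $0<m_0\le f\le M<\infty$, where $M=\operatorname{ess\,sup}f$.

For real $t>0$ put

$$\Lambda_{t,\mathbf a}(x)=\frac{L^{d-1/2}}{|\mathbf a|}\int_{\prod[0,1-a_i]}e^{-\psi(x,\,t\mu(J_{\mathbf z}))}\,d\mathbf z.\tag{1.5}$$

THEOREM 1.2. *Assume* (F) *and let $K>1$. There is $C=C(K,d,m_0,M)$ such that, whenever*

$$\max a_i\le\tfrac12,\qquad L\ge C,\qquad n|\mathbf a|\ge CL,\qquad K^{-1}\le\frac{x^2}{n|\mathbf a|L}\le K,\tag{1.6}$$

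*one has*

$$C^{-1}\min\{1,\Lambda_{n,\mathbf a}(x)\}\le\mathbb P(D_n(\mathbf a)>x)\le C\Lambda_{n,\mathbf a}(x).$$

## 2. Asymptotic results

From now on each coordinate of $\mathbf a_n$ is nonincreasing and tends to zero. The symbols $D_n,\omega_n,L_n,p_n,Z_n,\Lambda_n$ refer to sample size $n$ and bandwidth $\mathbf a_n$. Stute's growth conditions are

$$\text{(i) } n|\mathbf a_n|\uparrow\infty,\qquad\text{(ii) } L_n=o(n|\mathbf a_n|),\qquad\text{(iii) } L_n/\ln_2n\to\infty.$$

Define

$$b_n=\inf\{x\ge1:Z_n(x)\le1/\ln n\},\qquad b_n^0=\inf\{x\ge1:Z_n(x)\le1\}.$$

THEOREM 2.1. *Let $\mu$ be any distribution on $\mathbb R^d$ without atoms, and assume* (i). *Then, with probability one,*

$$\limsup_{n\to\infty}\frac{D_n}{b_n}=1,\qquad\liminf_{n\to\infty}\frac{D_n}{b_n}=\liminf_{n\to\infty}\frac{b_n^0}{b_n}.$$

*In particular, $D_n/b_n\to1$ a.s. if and only if $b_n^0\sim b_n$.*

COROLLARY 2.2. *Let $\mu$ have no atoms, and assume* (i)–(iii). *If $\mu$ has a bounded density $f$, then*

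$$\omega_n\big/\sqrt{2|\mathbf a_n|L_n}\to\sqrt{\operatorname{ess\,sup}f}\quad\text{a.s.}$$

*Otherwise the upper limit of this ratio is a.s. infinite.*

For the second order results we consider positive sequences $(x_n)$ such that, for some $K$ and all large $n$,

$$x_m\ge(1-K/L_n)\,x_n\quad\text{whenever } n\le m\le n(1+1/L_n).\tag{2.1}$$

Every positive nondecreasing sequence qualifies.

THEOREM 2.3. *Assume* (F), (i)–(iii) *and* (2.1). *Then $\mathbb P(D_n>x_n\text{ i.o.})$ is $0$ or $1$ according as*

$$\sum_n\frac{L_n}{n}\,\Lambda_n(x_n)\tag{2.2}$$

*converges or diverges.*

Since $\Lambda_n$ is decreasing, the next result describes the small values of $D_n$.

THEOREM 2.4. *Under* (F) *and* (i)–(iii) *there is a constant $0<\kappa<\infty$ such that*

$$\limsup_{n\to\infty}\Lambda_n(D_n)/\ln_2n=\kappa\quad\text{a.s.}$$

We do not identify $\kappa$. Its value does not affect the following law.

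COROLLARY 2.5. *Assume* (F) *and* (i)–(iii). *Let $e_n$ solve $\Lambda_n(e_n)=1$, and put $\sigma_n=\sqrt{Mn|\mathbf a_n|/(2L_n)}$. Then, with probability one,*

$$\limsup_{n\to\infty}\frac{D_n-e_n}{\sigma_n(\ln L_n+\ln_2n)}=1,\qquad\liminf_{n\to\infty}\frac{D_n-e_n}{\sigma_n\ln_3n}=-1.$$

## 3. Applications

**The uniform distribution.** Here $\Lambda_n(x)\sim L_n^{d-1/2}\exp[L_n-\psi(x,n|\mathbf a_n|)]$. Put $Y_n=\psi(D_n,n|\mathbf a_n|)$. Under (i)–(iii), Theorems 2.3 and 2.4 give, almost surely,

$$\limsup_{n\to\infty}\frac{Y_n-L_n-(d+\frac12)\ln L_n-\ln_2n}{\ln_3n}=1,$$

$$\liminf_{n\to\infty}\big[Y_n-L_n-(d-\tfrac12)\ln L_n+\ln_3n\big]=-\ln\kappa.$$

In comparison, (0.1) says that $Y_n/L_n\to1$. If $n|\mathbf a_n|/L_n^3\to\infty$, one may replace $Y_n$ by $\omega_n^2/(2|\mathbf a_n|)$.

**Kernel density estimators.** Let $f_n(\mathbf z)=(n|\mathbf a_n|)^{-1}\sum_{j\le n}1_{J_{\mathbf z}}(\xi_j)$, which is the naive kernel estimator up to a shift. The lower bound for the upper limit in Theorem 2.1 is proved using windows only. Hence, for every $\mu$ without atoms and under (i) alone,

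$$\limsup_{n\to\infty}\ n|\mathbf a_n|\,\sup_{\mathbf z}|f_n(\mathbf z)-\mathbb Ef_n(\mathbf z)|\big/b_n=1\quad\text{a.s.}$$

In the next two examples $\mu$ has bounded support and all sides equal $a_n$.

**Poles.** Assume (i), $f(\mathbf x)\le A\|\mathbf x\|^{-\beta}$ and $p_n\ge ca_n^{d-\beta}$, where $0<\beta<d$. This covers Example 7 of Kim et al. (2019) and, with $\beta=1$, the bivariate Clayton copulas with positive parameter. A cell at distance about $ja_n$ from the origin has $q_Q\le Cp_n(1+j)^{-\beta}$. For $x=u\sqrt{np_n}$, inequality (4.1) below gives

$$Z_n(x)\le C\sum_{j\ge0}(1+j)^{d-1}e^{-cu^2(1+j)^\beta}+Cne^{-x/4}.$$

The last term is negligible, since $np_n\ge cn^{\beta/d}$. So $b_n^0=O(\sqrt{np_n})$. Bounding the terms of a fixed number of central cells by $e^{-\psi(x,np_n)}$ instead, and using (4.3), gives $b_n\sim\sqrt{2np_n\ln_2n}$. Thus $\omega_n/\sqrt{2p_n\ln_2n}$ has upper limit $1$ and lower limit $0$ a.s. The factor $L_n$ of (0.1) is absent.

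**Logarithmic poles.** Assume (i)–(iii). Let $f(\mathbf x)\sim A(\ln1/\|\mathbf x\|)^\beta$ at the origin, $\beta>0$, with $f$ bounded outside each neighborhood of the origin. Put $\ell=\ln(1/a_n)$. For $0\le s\le1$, the cells at distance $a_n^{s+o(1)}$ number $e^{(d(1-s)+o(1))\ell}$ and have $q_Q=Aa_n^d\ell^\beta(s^\beta+o(1))$. For $x^2=2\gamma na_n^d\ell^{1+\beta}$ it follows that

$$\ell^{-1}\ln Z_n(x)\to\max_{0<s\le1}\big[d(1-s)-\gamma/(As^\beta)\big].$$

This changes sign at $\gamma=Ad\max_s s^\beta(1-s)$. By Theorem 2.1,

$$\frac{\omega_n^2}{a_n^d(\ln1/a_n)^{1+\beta}}\to\frac{2Ad\,\beta^\beta}{(1+\beta)^{1+\beta}}\quad\text{a.s.}$$

## 4. Proofs

Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. We use the following known results.

(T1) Kiefer (1961): $\mathbb P(\sup_I|S_n(I)|>r\sqrt n)\le Ce^{-cr^2}$, where $I$ runs over all rectangles and the constants depend only on $d$.

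(T2) Bousquet (2002): if $W=\sup|S_n(A)|$ over countably many sets with $\mu(A)\le q$, then $\ln\mathbb Ee^{\lambda(W-\mathbb EW)}\le(nq+2\mathbb EW)(e^\lambda-\lambda-1)$ for $\lambda\ge0$.

(T3) Zubkov and Serov (2013): if $B$ is binomial with $n$ trials and mean $m>0$, and $m+y$ is an integer in $(m,n)$, then $\mathbb P(B\ge m+y)\ge1-\Phi(\sqrt{2w})$. Here $w=\psi(y,m)+\psi(-y,n-m)$ and $\Phi$ is the standard normal d.f.

(T4) Mallows (1968): multinomial counts satisfy $\mathbb P(B_i\le k_i\text{ for all }i)\le\prod\mathbb P(B_i\le k_i)$.

(T5) Kaas and Buhrman (1980): a binomial law, and in the limit a Poisson law, has a median within distance $1$ of its mean.

(T6) The Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1, with weights $2\pi_i$): suppose each of finitely many events is independent of the $\sigma$-field generated by all but at most $\Delta\ge1$ of the others, and their probabilities satisfy $\pi_i\le1/(4\Delta)$. Then none occurs with probability at least $\exp(-4\sum\pi_i)$.

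By (1.1), $\psi$ decreases in $m$, and for $x>0$, $\lambda\ge1$,

$$\begin{gathered}\psi(\lambda x,\lambda m)=\lambda\psi(x,m)\le\psi(\lambda x,m)\le\lambda^2\psi(x,m),\\ \frac{x^2}{2(m+x)}\le\psi(x,m)\le\frac{x^2}{2m}.\end{gathered}\tag{4.1}$$

The members of $\mathscr I(\mathbf a)$ with lower corner in $Q$ lie in $U_Q=\prod(k_ia_i,(k_i+2)a_i)$. This set is an increasing limit of unions of $2^d$ windows with lower corners in $Q$, so $q_Q\le\mu(U_Q)\le2^dq_Q$. The parities of the $k_i$ divide the cells into $2^d$ *parity classes*, within which the $U_Q$ are disjoint. In particular $\sum q_Q\le2^d$. Since $e^{-\psi(1,m)}\le em$, the function $Z_{n,\mathbf a}$ is finite and continuous on $[1,\infty)$.

Moreover $-m\,\partial_m\psi=x-m\ln(1+x/m)\ge x^2/(2(m+x))$. So $e^{-\psi(x,m)}/m$ increases in $m$ while $x^2\ge2(m+x)$, and

$$Z_{n,\mathbf a}(x)\le2^dq^{-1}e^{-\psi(x,nq)}\quad\text{if } q\ge p,\ x^2\ge2(nq+x).\tag{4.2}$$

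Let $N(s)$ be a unit rate Poisson process independent of the sample, and put

$$X_s(A)=\sum_{j\le N(s)}1_A(\xi_j)-s\mu(A)=S_{N(s)}(A)+(N(s)-s)\mu(A).$$

LEMMA 4.1. *There is $C=C(d)$ such that for every Borel set $U$ and $0<\lambda\le1$,*

$$\mathbb E\sup_I|S_n(I\cap U)|\le C\min\{\sqrt{n\mu(U)},\,n\mu(U)\},$$

$$\mathbb E\exp\big[\lambda\sup_{s\le t}\sup_I|X_s(I\cap U)|\big]\le Ce^{C\lambda^2t\mu(U)}.$$

PROOF. Let $S'$ be the analogue of $S$ for the observations falling in $U$, whose law is $\mu(\cdot\mid U)$. If $\nu$ of the first $n$ observations fall in $U$, then

$$S_n(I\cap U)=S'_\nu(I)+(\nu-n\mu(U))\,\mu(I\mid U).$$

Conditioning on $\nu$ and applying (T1) gives the square root bound. The bound $2n\mu(U)$ is trivial.

In the same way the second supremum is at most $W'+W''$, where $W'=\max_{k\le\nu}\sup_I|S'_k(I)|$, $W''=\sup_{s\le t}|X_s(U)|$, and $\nu$ is now Poisson with mean $t\mu(U)$. Doob's $L^2$ inequality and (T1) give $\mathbb E(e^{2\lambda W'}\mid\nu)\le Ce^{C\lambda^2\nu}$. Doob's inequality also gives $\mathbb Ee^{2\lambda W''}\le Ce^{C\lambda^2t\mu(U)}$. Integrate over $\nu$ and apply Cauchy–Schwarz. □

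PROOF OF THEOREM 1.1. Fix $Q$ and put $m=nq_Q$. Let $W_k$ be the supremum of $|S_k(I)|$ over $I\in\mathscr I(\mathbf a)$ with lower corner in $Q$. By Lemma 4.1, $E=\mathbb EW_n\le C_1\min(\sqrt m,m)$. Since $(W_k)$ is a submartingale, (T2) and Doob's inequality yield

$$\mathbb P(\max_{k\le n}W_k>E+y)\le e^{-\psi(y,m+2E)}.$$

Write $\theta=1+2\eta$. We claim that $\mathbb P(\max_{k\le n}W_k>\theta x)\le Ce^{-\psi(x,m)}$. If $E>\eta x$, then $\psi(x,m)\le C_1^2/(2\eta^2)$ and the claim is trivial. Otherwise take $y=(1+\eta)x$. It suffices to show $\psi(y,m+2E)\ge\psi(x,m)$.

For $m\ge(2C_1/\eta)^2$ this follows from $m+2E\le(1+\eta)m$ and (4.1). For smaller $m$ it holds once $x\ge C$, because $\psi(y,(1+2C_1)m)/\psi(x,m)$ depends only on $x/m$ and tends to $1+\eta$ as $x/m\to\infty$. Summing the claim over $Q$ proves (1.3).

For (1.4) put $\vartheta=\theta^{1/4}$. Choose a window $J_Q$ with lower corner in $Q$ and $m=n\mu(J_Q)\ge nq_Q/\vartheta$. Let $m+y$ be the least integer exceeding $m+x/\theta$. For large $C$ we have $y\le x/\vartheta^3$ and $m+y<n$. Also

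$$\psi(-y,n-m)\le\frac{y^2}{n-m}\le\frac{2(m+y)}{n-m}\,\psi(y,m)\le(\vartheta-1)\psi(y,m).$$

Since $1-\Phi(\sqrt{2w})\ge ce^{-\vartheta w}$, (T3) and (4.1) give

$$\mathbb P(S_n(J_Q)>x/\theta)\ge ce^{-\vartheta^2\psi(y,m)}\ge ce^{-\psi(x/\vartheta,\,nq_Q/\vartheta)}\ge ce^{-\psi(x,nq_Q)}.$$

Now apply (T4) to a parity class that carries at least the fraction $2^{-d}$ of $Z_{n,\mathbf a}(x)$. □

The next lemma is a form of the classical Feller–Chung argument.

LEMMA 4.2. *Let $\mathscr G_k$ be independent $\sigma$-fields, $A_k\in\mathscr G_k$ and $\sum\mathbb P(A_k)=\infty$. If events $B_k$ satisfy $\mathbb P(B_k\mid\mathscr G_k,\mathscr G_{k+1},\dots)\ge\frac12$ on $A_k$, then $\mathbb P(A_k\cap B_k\text{ i.o.})\ge\frac12$.*

PROOF. Decompose according to the last $k\in[j,l]$ for which $A_k$ occurs. This gives $\mathbb P(\bigcup_{k=j}^lA_k\cap B_k)\ge\frac12\mathbb P(\bigcup_{k=j}^lA_k)$. Let $l\to\infty$ and then $j\to\infty$. □

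Events describing the limiting behavior of $D_n$ are invariant under finite permutations of the sample. By the Hewitt–Savage law it suffices to show that they have positive probability. We use this without further mention. Note also that (i) implies $\mathbf a_n\le\mathbf a_m\le(n/m)\mathbf a_n$ coordinatewise for $m\le n$.

PROOF OF THEOREM 2.1. Since $\mu$ has no atoms, $p_n\to0$. Covering a cube of positive mass by windows shows that $p_n\ge c|\mathbf a_n|$, so $r_n=\sqrt{np_n}\to\infty$. For large $n$ we have $Z_n(b_n)=1/\ln n$, whence

$$\psi(b_n,nq_Q)\ge\ln_2n\ \text{ for all }Q,\qquad r_n\sqrt{2\ln_2n}\le b_n\le8r_n\ln n.\tag{4.3}$$

The last inequality follows from (4.1) and (4.2) with $q=p_n\ge1/n$. Thus Theorem 1.1 applies at fixed multiples of $b_n$. By (4.1) and (4.3), for $0<\lambda<\lambda'$ there is $\gamma>0$ with

$$Z_n(\lambda'b_n)\le(\ln n)^{-\gamma}Z_n(\lambda b_n).\tag{4.4}$$

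For irregular $\mu$ the sequence $b_n$ can jump, so we block by its values as well as by $n$. Fix $1<\theta<2$ and consider the *groups*

$$\{n:\theta^k\le n<\theta^{k+1},\ \theta^j\le b_n<\theta^{j+1}\}.$$

For $m\le n\le2m$ we have $p_n\le p_m\le2^dp_n$. So (4.3) shows that only $O(\ln k)$ groups are nonempty for given $k$. Let $n'$ and $n''$ be the least and greatest members of a group.

*Upper limit, upper bound.* By (4.1) and (4.4),

$$Z_{n'',\mathbf a_{n'}}(\theta^2b_{n'})\le Z_{n'}(\theta b_{n'})\le Ck^{-1-\gamma}.$$

By (1.3), $\max_{l\le n''}D_l(\mathbf a_{n'})>\theta^3b_{n'}$ has probability $O(k^{-1-\gamma})$. This is summable over all groups. Hence $\limsup D_n/b_n\le\theta^4$ a.s.

*Upper limit, lower bound.* Let $n_k=\rho^k$, with an integer $\rho$ so large that $l_k=n_k-n_{k-1}\ge n_k/\theta$. Then $Z_{l_k,\mathbf a_{n_k}}(b_{n_k}/\theta)\ge1/\ln n_k$. Let $A_k$ be the event that $(S_{n_k}-S_{n_{k-1}})(J)>b_{n_k}/\theta^2$ for some window $J$ of bandwidth $\mathbf a_{n_k}$. By (1.4), $\mathbb P(A_k)\ge c/k$. On $A_k$ choose such a $J$, and let $B_k=\{S_{n_{k-1}}(J)\ge-1\}$. By (T5), Lemma 4.2 applies, and $\limsup D_n/b_n\ge\theta^{-2}$ a.s. Letting $\theta\downarrow1$ proves the first assertion.

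*Lower limit.* Put $\lambda_0=\liminf b_n^0/b_n$. If $\lambda>\lambda_0$, then (4.4) gives $Z_n(\lambda b_n)\to0$ along a subsequence. By (1.3) and Fatou's lemma, $\liminf D_n/b_n\le\theta\lambda$ a.s.

If $0<\lambda<\lambda_0$, then (4.4) gives $Z_n(\lambda b_n)\ge(\ln n)^\gamma$ for large $n$. For each group, therefore,

$$Z_{n',\mathbf a_{n''}}(\lambda b_{n''}/\theta)\ge Z_{n''}(\lambda b_{n''})\ge ck^\gamma.$$

By (1.4), except with probability $e^{-ck^\gamma}$, we can choose $I\in\mathscr I(\mathbf a_{n''})$ with $S_{n'}(I)>\lambda b_{n''}/\theta^2$. This rectangle belongs to $\mathscr I(\mathbf a_n)$ for every $n$ in the group, and is independent of the later observations.

A Bernoulli($q$) variable $B$ satisfies $\mathbb Ee^{-s(B-q)}\le e^{qs^2/2}$ for $s\ge0$. With $\eta=\sqrt{2(\theta-1)}$, Doob's inequality and (4.3) thus give

$$\mathbb P\Big(\min_{n'\le n\le n''}(S_n-S_{n'})(I)<-\eta b_{n''}\Big)\le\exp\Big[-\frac{\eta^2b_{n''}^2}{2(\theta-1)r_{n''}^2}\Big]\le(\ln n'')^{-2}.$$

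Both exceptional probabilities are summable over the groups. So $\liminf D_n/b_n\ge(\lambda\theta^{-2}-\eta)/\theta$ a.s. Let $\theta\downarrow1$ and $\lambda\to\lambda_0$. □

PROOF OF COROLLARY 2.2. Let $M=\operatorname{ess\,sup}f$, with $M=\infty$ if there is no bounded density. Put $x=\sqrt{2\lambda n|\mathbf a_n|L_n}$. If $\lambda>M$, then (4.2) with $q=M|\mathbf a_n|$, together with (ii) and (iii), gives

$$Z_n(x)\le\exp[(1-\lambda/M+o(1))L_n]\le1/\ln n.$$

So $b_n\le x$ eventually.

If $\lambda<\lambda'<M$, some bounded rectangle $U$ has $\mu(U)>\lambda'\operatorname{vol}(U)$. Cover it by $(1+o(1))\operatorname{vol}(U)/|\mathbf a_n|$ disjoint windows, each sharing its lower corner with a cell. Those of mass at least $\lambda'|\mathbf a_n|$ have total mass at least $c$. If $p_n\le|\mathbf a_n|L_n^2$, there are at least $ce^{L_n}/L_n^2$ of them. Then $Z_n(x)\ge cL_n^{-2}e^{(1-\lambda/\lambda')L_n}>1$ for large $n$, and $b_n\ge b_n^0\ge x$. If $p_n>|\mathbf a_n|L_n^2$, which for large $n$ requires $M=\infty$, then $b_n\ge x$ by (4.3). Theorem 2.1 now gives both assertions. □

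**The Poisson estimates.** Assume (F) from here on. Let $(t,\mathbf a,x)$ satisfy (1.6) with $t$ in place of $n$, and write $\Lambda=\Lambda_{t,\mathbf a}(x)$. For $m\asymp t|\mathbf a|$,

$$\partial_x\psi(x,m)\asymp L/x,\qquad-m\,\partial_m\psi(x,m)\asymp L.\tag{4.5}$$

By (F), moving the faces of a window within the cube by $O(a_i/L)$ multiplies its mass by $1+O(1/L)$. We obtain the following *stability* property: $\Lambda$ changes by a bounded factor when $t$, $x$ and the $a_i$ are multiplied by factors $1+O(1/L)$. For a change of $\mathbf a$, map one domain of integration linearly onto the other.

Give the cube a grid with meshes $h_i=1/\lceil L/a_i\rceil$, and put $\ell_i=\lfloor a_i/h_i\rfloor\asymp L$. Let $\mathscr J=\mathscr J(\mathbf a)$ be the family of grid rectangles in the cube with sides $\ell_ih_i$. Stirling's formula gives the standard estimate

$$\mathbb P(N(m)-m>y)\asymp\mathbb P(|N(m)-m|\ge y)\asymp\frac{\sqrt m}{y}e^{-\psi(y,m)}\tag{4.6}$$

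for $\sqrt m\le y\le m/2$. Comparing the integral (1.5) with a Riemann sum by means of (4.5), we get

$$\sum_{J\in\mathscr J}\mathbb P(X_t(J)>x)\asymp L^{-1/2}\sum_{J\in\mathscr J}e^{-\psi(x,t\mu(J))}\asymp\Lambda.\tag{4.7}$$

Let $G$ run over the nonempty grid rectangles in the cube with sides $(\ell_i+2-j_i)h_i$, $j_i\ge0$. Let $G^-$, possibly empty, be $G$ without its outer layer of grid boxes. Put

$$R_G(s)=|X_s(G^-)|+\sup_I|X_s(I\cap(G\setminus G^-))|.$$

A nonempty $I\in\mathscr I(\mathbf a)$ in the cube satisfies $G^-\subset I\subset G$ for the smallest grid rectangle $G$ containing it. Hence

$$\sup_{I\in\mathscr I(\mathbf a)}|X_s(I)|\le\max_GR_G(s).$$

LEMMA 4.3. *The probabilities $\mathbb P(\sup_{s\le t}R_G(s)>x)$ are each at most $Ce^{-cL}$, and their sum over $G$ is at most $C\Lambda$.*

PROOF. If $G$ has lower corner $(g_i)$, let $J\in\mathscr J$ have lower corner $(\min\{g_i+h_i,\,1-\ell_ih_i\})$. Then $G^-\subset J$. For given $\mathbf j=(j_i)$, each $J$ arises from at most $\prod(1+j_i)$ rectangles $G$. With $\|\mathbf j\|=\max j_i$, assumption (F) gives

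$$t\mu(G^-)\le m:=t\mu(J)(1-c\|\mathbf j\|/L),$$

where $c$ is taken so small that $m\ge t\mu(J)/2$.

The variable $V=\sup_{s\le t}|X_s(G^-)|$ is stochastically dominated by $\sup_{s\le m}|N(s)-s|$. Lévy's inequality and (T5) give $\mathbb P(V>y)\le2\mathbb P(|N(m)-m|\ge y-1)$. Consequently, with $\lambda=C_1L/x$ and $C_1$ large,

$$\mathbb P(V>x-w)\le CL^{-1/2}e^{-\psi(x,m)}e^{\lambda w}\quad\text{for all }w\ge0.$$

For $w\le x/2$ this follows from (4.5) and (4.6). For $w>x/2$ the right side exceeds one.

The variable $W=\sup_{s\le t}\sup_I|X_s(I\cap(G\setminus G^-))|$ is independent of $V$. We have $t\mu(G\setminus G^-)\le Ct|\mathbf a|/L\le C\lambda^{-2}$, and $\lambda\le1$ by (1.6). Lemma 4.1 gives $\mathbb Ee^{\lambda W}\le C$. Conditioning on $W$ and using (4.5), we obtain

$$\mathbb P(V+W>x)\le CL^{-1/2}e^{-\psi(x,t\mu(J))}e^{-c\|\mathbf j\|}.$$

This proves the first assertion. The second follows from (4.7), since $\sum_{\mathbf j}\prod(1+j_i)e^{-c\|\mathbf j\|}<\infty$. □

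The observations and their arrival times form a Poisson process in time and space with intensity $ds\,d\mu$. For a set $A$ in this product space, let $m_A$ be its mean count and $X(A)$ its centered count. Put

$$\delta_{AB}=1-\frac{m_{A\cap B}}{\sqrt{m_Am_B}}\ \ge\ \frac12\max\Big(\frac{m_{A\setminus B}}{m_A},\frac{m_{B\setminus A}}{m_B}\Big).\tag{4.8}$$

LEMMA 4.4. *Consider finitely many events $E_A=\{X(A)>x_A\}$ with $u\sqrt{m_A}\le x_A\le m_A/3$, where $u\ge1$ and $m_A>0$. Put $\Gamma=\max_A\sum_{B:\,B\cap A\ne\emptyset}e^{-\delta_{AB}u^2/40}$. Then*

$$\mathbb P\Big(\bigcup E_A\Big)\ge c\,\Gamma^{-1}\min\Big\{1,\sum\mathbb P(E_A)\Big\}.$$

PROOF. Take $A,B$ with $x_A/\sqrt{m_A}\le x_B/\sqrt{m_B}$, and write $\delta=\delta_{AB}$. By (4.6) and (4.1),

$$\mathbb P(X(A)>(1+\delta/2)x_A)\le C\,\mathbb P(E_A)e^{-\delta u^2/6}.$$

Now condition on a value of $X(A)$ in $(x_A,(1+\delta/2)x_A]$. The count in $A\cap B$ is binomial with at most $2m_A$ trials and success probability $r=m_{A\cap B}/m_A$. The count in $B\setminus A$ is an independent Poisson variable. So $X(B)$ has conditional mean

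$$rX(A)\le(1-\delta)(1+\delta/2)x_B\le(1-\delta/2)x_B.$$

Its conditional variance is at most

$$2m_Ar(1-r)+m_{B\setminus A}\le2m_B\big(1-(1-\delta)^2\big)\le4\delta m_B.$$

By Bernstein's inequality, $E_B$ has conditional probability at most $\exp[-\delta x_B^2/(40m_B)]$. For all $A,B$, therefore,

$$\mathbb P(E_A\cap E_B)\le C\big(\mathbb P(E_A)+\mathbb P(E_B)\big)e^{-\delta_{AB}u^2/40}.$$

Disjoint sets give independent events. Thus $Y=\sum1_{E_A}$ satisfies $\mathbb EY^2\le(\mathbb EY)^2+C\Gamma\,\mathbb EY$. Use $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. □

LEMMA 4.5. *We have*

$$\mathbb P\Big(\inf_{t\le s\le t(1+4/L)}\ \max_{J\in\mathscr J}X_s(J)\le x\Big)\le e^{-c\Lambda}.$$

PROOF. Over this time interval the increment of $X_s(J)$ has variance $O(x^2/L^2)$. By Kolmogorov's inequality there is $C_0$ such that $(X_s-X_t)(J)\ge-C_0x/L$ throughout the interval with probability at least $\frac12$. Put $x'=x(1+C_0/L)$.

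Apply Lemma 4.4 to the sets $(0,t]\times J$, where $J\in\mathscr J$ has its lower corner in a given cell $Q$, with threshold $x'$. If two corners differ by $r$ grid steps in some coordinate, (4.8) and (F) give $\delta\ge c\min(1,r/L)$. Since $u^2\asymp L$, it follows that $\Gamma\le C$. The sum $\lambda_Q$ of the probabilities involved is $O(L^de^{-cL})$, hence at most $1$.

So, with probability at least $c\lambda_Q$, we can choose such a $J$ with $X_t(J)>x'$. With conditional probability at least $\frac12$, the infimum of $X_s(J)$ over the interval then exceeds $x$. These events are independent within a parity class. By (4.7) and stability, some class has $\sum\lambda_Q\ge c\Lambda$. □

PROOF OF THEOREM 1.2. For large $C$, (1.6) implies $L\sqrt n\le n/L$ and $\max\{1,ML\sqrt n\,|\mathbf a|\}\le x/L$.

With probability at least $\frac34$, independently of the sample, the $n$th arrival time is within $2\sqrt n$ of $n$. Hence

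$$\tfrac34\,\mathbb P(D_n(\mathbf a)>x)\le\mathbb P\Big(\sup_{s\le n(1+1/L)}\max_GR_G(s)>x-x/L\Big).$$

Lemma 4.3 and stability give the upper bound.

For the lower bound take $t=n(1-1/L)$. The event $|N(t)-t|>L\sqrt n$ has probability at most $2e^{-cL^2}$, whereas $\Lambda\ge e^{-CL}$. Apply Lemma 4.5 at the level $x(1+2/L)$. With probability at least $c\min(1,\Lambda)$, we have $N(t)\le n$ and can choose $J\in\mathscr J$ with $S_{N(t)}(J)>x+1$. By (T5), the remaining observations contribute at least $-1$ with conditional probability at least $\frac12$. □

**Preparations for the second order laws.** Assume (i)–(iii), and put $v_n=\sqrt{2Mn|\mathbf a_n|L_n}$. This sequence is nondecreasing, and $v_n/L_n=2\sigma_n\to\infty$. We have $\mu(J_{\mathbf z})\le M|\mathbf a_n|$, and $\mu(J_{\mathbf z})/|\mathbf a_n|\to f(\mathbf z)$ in $L^1$. For each $M'<M$, the set where $\mu(J_{\mathbf z})\ge M'|\mathbf a_n|$ thus has measure bounded away from zero for large $n$. It follows that

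$$\ln\Lambda_n(\lambda_nv_n)=(1-\lambda^2+o(1))L_n\quad\text{if }\lambda_n\to\lambda>0.\tag{4.9}$$

For large $m\le n$ we have $L_n\le\ln n$ and $0\le L_n-L_m\le\ln(n/m)$, so $n/L_n$ is eventually nondecreasing. Starting from a large $n_0$, now define

$$n_{k+1}=n_k+\lfloor n_k/L_{n_k}\rfloor.$$

Then $k\le C(\ln n_k)^2$. By the law of the iterated logarithm for $N$ and (iii), almost surely, uniformly for $s\asymp n$ and $I\in\mathscr I(\mathbf a_n)$,

$$N(s)-s=o(n/L_n),\qquad S_{N(s)}(I)-X_s(I)=o(v_n/L_n).\tag{4.10}$$

In particular, for large $k$, each $n\in[n_k,n_{k+1}]$ equals $N(s)$ for some $s\in[n_{k-1},n_{k+2}]$, and $N(n_{k-1})\in[n_{k-2},n_k]$.

PROOF OF THEOREM 2.3. By Corollary 2.2, $D_n/v_n\to1$ a.s. If $x_n<v_n/2$ infinitely often, the probability is one. For each large such $n$, (2.1) gives $x_m\le2v_m/3$ for $n(1-1/(2L_n))\le m\le n$. By (4.9) these $m$ contribute at least $c$ to (2.2), which therefore diverges.

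Otherwise replace $x_n$ by $\min(x_n,2v_n)$. This preserves (2.1) and the probability in question. By (4.9) and (iii), it also preserves convergence or divergence of (2.2). So we may assume $v_n/2\le x_n\le2v_n$.

Put $\lambda_k=\Lambda_{n_k}(x_{n_k})$. By (2.1) and stability, $c\lambda_{k+1}\le\Lambda_n(x_n)\le C\lambda_k$ for $n_k\le n\le n_{k+1}$. The sum of $L_n/n$ over this range is of order one. Hence (2.2) converges if and only if $\sum\lambda_k$ does.

*Convergence.* For large $k$, by (4.10), if $D_n>x_n$ for some $n\in[n_k,n_{k+1}]$, then

$$\sup_{s\le n_{k+2}}\ \sup_{I\in\mathscr I(\mathbf a_{n_k})}|X_s(I)|>x_{n_k}(1-C/L_{n_k}).$$

By Lemma 4.3 and stability this event has probability at most $C\lambda_k$. Apply Borel–Cantelli.

*Divergence.* Put $y_k=x_{n_k}(1+C_2/L_{n_k})$. If $C_2$ is large, (2.1) and (4.10) show that it suffices to prove that, with positive probability,

$$\max_{J\in\mathscr J(\mathbf a_{n_k})}X_{n_{k-1}}(J)>y_k-1\quad\text{for infinitely many }k.\tag{4.11}$$

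Indeed, for such large $k$ we get $D_n>x_n$ at $n=N(n_{k-1})$.

Let $T_j=(j!)^2$ and $K_j=\{k:T_j\le n_{k-1}<T_{j+1}\}$, and write $L=L_{T_j}$. By (iii), $\ln j=o(L)$, so $L_{n_k}\sim L$ uniformly for $k\in K_j$. Consider the sets

$$A=(T_{j-1},n_{k-1}]\times J,\qquad k\in K_j,\quad J\in\mathscr J(\mathbf a_{n_k}),$$

with thresholds $x_A=y_k$. We have $T_{j-1}/n_{k-1}\le j^{-2}\le1/L$ for large $j$, because $L\le\ln T_j\le2j\ln j$. By (4.7) and stability, $\sum\mathbb P(E_A)\asymp\sum_{k\in K_j}\lambda_k$.

We claim that $\Gamma\le C$ for this family. Let $A,B$ have indices $k,k'$, bandwidths $\mathbf a,\mathbf a'$ and lower corners $\mathbf z,\mathbf z'$. By (4.8) and (F),

$$\delta_{AB}\ge c\min\Big\{1,\ \frac{|k-k'|}{L}+\max_i\frac{|z_i-z_i'|}{\max(a_i,a_i')}\Big\}.$$

If $\delta_{AB}\le c_0$, a small constant, then $n_k\asymp n_{k'}$, so the bandwidths and meshes are comparable. For $r\le c_0L$, at most $C(1+r)^{d+1}$ sets $B$ therefore satisfy $L\delta_{AB}\le r$. These sets make a bounded contribution to $\Gamma$.

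Next, $K_j$ has $O(L\ln j)$ members, and their bandwidths differ by factors $O(j^2)$. So $A$ meets at most $CL(\ln j)(j^2L)^d=e^{o(L)}$ sets $B$. Those with $\delta_{AB}>c_0$ contribute $e^{o(L)-cL}$ in total. This proves the claim.

By Lemma 4.4, the union $A_j$ of the events $E_A$ has probability at least $c\min(1,\sum_{k\in K_j}\lambda_k)$. Hence $\sum\mathbb P(A_j)$ diverges over the even or over the odd $j$. For $j$ of one parity, the $\sigma$-fields generated by the points arriving in $(T_{j-1},T_{j+1}]$ are independent. On $A_j$ choose a successful pair $(k,J)$ and let $B_j=\{X_{T_{j-1}}(J)\ge-1\}$. Lemma 4.2 and (T5) give (4.11) with probability at least $\frac12$. □

PROOF OF THEOREM 2.4. The upper limit is a.s. constant. To see that it is finite, define $y_k$ by $\Lambda_{n_k}(y_k)=C_3\ln_2n_k$. By (4.9), $y_k\sim v_{n_k}$. Apply Lemma 4.5 with $t=n_{k-1}$ and bandwidth $\mathbf a_{n_{k+1}}$. Except with probability $(\ln n_k)^{-cC_3}$,

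$$\max_{J\in\mathscr J(\mathbf a_{n_{k+1}})}X_s(J)>y_k\quad\text{for all } s\in[n_{k-1},n_{k+2}].$$

Since $k\le C(\ln n_k)^2$, the exceptional probabilities are summable for large $C_3$. By (4.10), eventually $D_n\ge y_k(1-1/L_n)$ for all $n\in[n_k,n_{k+1}]$. Stability gives $\Lambda_n(D_n)\le CC_3\ln_2n$.

For positivity, let $t_k=16^k$, and let $\mathbf a$ be the bandwidth with index $\lfloor t_k(1-1/L_{t_k})\rfloor$. For small $\eta>0$ define $y_k$ by $\Lambda_{t_k}(y_k)=\eta\ln k$. Again $y_k\sim v_{t_k}$. Let $\mathscr F_k$ be generated by the points arriving up to time $t_k$.

For a cell $Q$, let $F_Q$ be the event that $R_G(t_k)>y_k$ for some $G$ with lower corner in $Q$. Put $\pi_Q=\mathbb P(F_Q\mid\mathscr F_{k-1})$, and let $A_k$ be the event that no $F_Q$ occurs. Lemma 4.3 gives $\mathbb E\sum\pi_Q\le C_4\eta\ln k$, with $C_4$ independent of $\eta$ for large $k$. It also gives

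$$\mathbb P\big(\max_GR_G(t_{k-1})>y_k/2\big)\le C\Lambda_{t_k/16,\mathbf a}(y_k/2)\le e^{-(3+o(1))L}.$$

For large $k$, the $\mathscr F_{k-1}$-measurable event

$$H_k=\Big\{\sum\pi_Q\le4C_4\eta\ln k,\quad\max_GR_G(t_{k-1})\le y_k/2\Big\}$$

thus has probability at least $\frac12$.

The functional $R_G$ is a seminorm of $X$. On $H_k$, the event $F_Q$ therefore forces the value of this seminorm at $X_{t_k}-X_{t_{k-1}}$ to exceed $y_k/2$ for one of $O(L^{2d})$ rectangles $G$. By Lemma 4.3, $\max_Q\pi_Q\le CL^{2d}e^{-cL}\to0$ on $H_k$. Given $\mathscr F_{k-1}$, each $F_Q$ depends only on new points in $Q+\prod[0,2a_i]$. So (T6) applies conditionally, with $\Delta=5^d$. For small enough $\eta$,

$$\mathbb P(A_k\mid\mathscr F_{k-1})\ge k^{-16C_4\eta}\,1_{H_k}\ge k^{-1/2}1_{H_k}.$$

For large $l$, the event $\sum_{k\le l}1_{H_k}\ge l/4$ has probability at least $\frac14$. With probability at least $\frac14$ it occurs for infinitely many $l$, and then $\sum\mathbb P(A_k\mid\mathscr F_{k-1})=\infty$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_k$ occur with positive probability.

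On $A_k$, for large $k$, (4.10) gives $D_n\le y_k(1+1/L_n)$ at $n=N(t_k)$. Thus $\Lambda_n(D_n)\ge c\eta\ln k$, and $\ln k\sim\ln_2n$. □

PROOF OF COROLLARY 2.5. The quantity $-\partial_x\ln\Lambda_n(x)$ is the average of $\ln(1+x/(n\mu(J_{\mathbf z})))$, weighted by the integrand in (1.5). Let $x\sim v_n$ and $M'<M$. The points with $\mu(J_{\mathbf z})\le M'|\mathbf a_n|$ contribute at most $e^{-cL_n}$ to $\Lambda_n(x)$, whereas $\Lambda_n(x)=e^{o(L_n)}$ by (4.9). Therefore

$$-\partial_x\ln\Lambda_n(x)\sim v_n/(Mn|\mathbf a_n|)=1/\sigma_n.$$

Since $e_n\sim v_n$ and $D_n\sim v_n$ a.s., the mean value theorem yields

$$D_n-e_n=-(1+o(1))\,\sigma_n\ln\Lambda_n(D_n)\quad\text{a.s.}$$

The lower limit now follows from Theorem 2.4.

For the upper limit define $x_n$ by $\Lambda_n(x_n)=(L_n\ln n)^{-\lambda}$. Then $x_n\sim v_n$ by (4.9), and (2.1) holds by (4.5) and stability. The series (2.2) becomes $\sum L_n^{1-\lambda}/(n(\ln n)^\lambda)$. It converges for $\lambda>1$ and diverges for $\lambda=1$. Theorem 2.3 completes the proof. □
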